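# The Smoothness Threshold for Weighted-Average Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how smooth the conditional distribution of $Y$ given $X$ must be for $\sqrt T$-consistent estimation of $\beta$ in the model $\int_0^1q(u|X)\psi(u)du=X'\beta$. To each weighting function $\psi$ we attach an index $\gamma\in[0,2]$ that reflects its roughness and the tails of $Y$. Suppose that the conditional distribution has Hölder smoothness $s$ in $d$ covariates. If $s>d/(2\gamma)$, we construct an estimator that is $\sqrt T$-consistent and asymptotically normal. If $s<d/(2\gamma)$ and $\psi$ is not constant, we prove that no estimator is uniformly $\sqrt T$-consistent. The usual $T^{-1/4}$ condition on the first step corresponds to $s>d/2$. Our threshold is $d/4$ for exponential and Gini weights, $d/2$ for step weights, and can be arbitrarily large for unbounded weights. The results allow serial dependence, covariates without a density, and outcomes with atoms and infinite fourth moments.

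## 1. Introduction

Chetverikov, Liu and Tsyvinski (2022) introduced the weighted-average quantile regression

$$\int_0^1q(u|X)\psi(u)du=X'\beta.\tag{1}$$

Here $X$ consists of a constant and $d\ge1$ covariates, $\psi$ is a known signed weight, and $q(\cdot|x)$ is the quantile function of $F(y|x)=\mathrm P(Y\le y|X=x)$. The model covers regressions for risk, inequality and welfare measures.

Their main result, Theorem 5.1 in the arXiv version, gives an asymptotically normal estimator of $\beta$ from a time series of length $T$. It requires that $\psi$ have bounded variation and a bounded derivative near $0$ and $1$, that the score have four moments, and that $F$ be estimated with error $o(T^{-1/4})$. If $F$ has smoothness $s$ in $x$, the standard rate $T^{-s/(2s+d)}$ meets the last requirement only when $s>d/2$, whatever the weight.

We show that the right requirement depends on the weight, and we find it for every weight satisfying an integrability condition. In Section 2 we define an index $\gamma$ from the error of piecewise linear approximation to $\psi$. The threshold for $\sqrt T$-consistent estimation is

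$$s^*=\frac{d}{2\gamma}.$$

Above $s^*$, our estimator has the same influence function as that of Chetverikov et al. (2022), and its expansion runs over the full sample. The required first-step rate is then, up to an arbitrarily small power, $T^{-1/(2+2\gamma)}$. For smooth weights this is $T^{-1/6}$. The weight may be unbounded and may have infinite variation. Below $s^*$, every estimator of any one coefficient misses the rate $T^{-1/2}$ by a power of $T$, along a sequence of sample sizes. This converse holds for each nonconstant $\psi$ separately, with i.i.d. data that satisfy (1) exactly.

Our conditions are not weaker than theirs in every respect. We use a smoothness class with a tail envelope in place of a high-level condition on a learner, and we assume bounded covariates and faster mixing. We do not settle the boundary case $s=s^*$.

**Related Literature.** Escanciano and Gazzei (2026) extend first-order debiasing to general functionals of conditional distributions, including (1), and require the nonlinear remainder to be small. Li, Zhang and He (2026) study expected shortfall regression using initial estimators with error $o(T^{-1/4})$.

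The value $d/4$ is familiar from smooth functionals; see Bickel and Ritov (1988), Birgé and Massart (1995) and Robins et al. (2008, 2009). We remove quadratic bias with two independent undersmoothed fits, an idea of Newey and Robins (2018) developed by McClean et al. (2024). Chernozhukov and Shi (2026) use a closely related correction for smooth nonlinear functionals of a regression. The functional in (1) involves a continuum of regressions, and its integrand need not be differentiable.

For nonsmooth functionals, polynomial approximation and the dual method of moment matching go back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Selecting the polynomial with a pilot estimate follows Han, Jiao and Weissman (2018) and Han et al. (2020). Koltchinskii and Zhilova (2021) relate the parametric rate to the smoothness of the functional in Gaussian shift models, with a converse for the worst functional in a class. Our converse concerns a given functional, and it must respect the restriction (1) at every covariate value in the support.

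**Outline of the Paper.** Section 2 defines the index and computes it in examples. Sections 3 and 4 motivate and define the estimator. Section 5 states the results, and Section 6 concludes. The proofs are in the appendices.

## 2. Examples

Write $\bar u=\min(u,1-u)$. Fix $\xi\in[0,1/2)$, which will bound the tail index of $Y$, and set $a=1/2+\xi$. Exponential and lighter tails correspond to $\xi=0$, and tails of order $|y|^{-\nu}$ to $\xi=1/\nu$.

For $m\ge8$ a power of two, let $u_i=\sin^2(\pi i/2m)$ for $0\le i\le m$, with $u_{-1}=0$ and $u_{m+1}=1$. For $0\le i<m$, call $I_i=[u_i,u_{i+1}]$ a *cell* and $J_i=[u_{i-1},u_{i+2}]$ its *window*. Define

$$\mathcal E_m=\sum_{i=0}^{m-1}\inf_{Q\text{ affine}}\int_{J_i}|\psi(u)-Q(u)|\,\bar u^{-a}du,\qquad\gamma=\sup\{g\in[0,2]:\mathcal E_m=O(m^{-g})\}.\tag{2}$$

The quantity $\mathcal E_m$ is a discrete analogue of a weighted modulus of Ditzian and Totik (1987). We set $s^*=\infty$ if $\gamma=0$.

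### 2.1. Step Weights

The expected shortfall, inequality and trimmed-mean regressions use step functions. A jump affects a bounded number of windows and contributes an error of exact order $1/m$. Hence $\gamma=1$ and $s^*=d/2$.

More generally, the error on a window is controlled by the oscillation of $\psi$ there. This gives $\gamma\ge1$ for every weight allowed by Chetverikov et al. (2022).

### 2.2. Smooth Weights

If $\psi$ is continuous and piecewise $C^2$ on $[0,1]$, then $\mathcal E_m=O(m^{-2})$ and $s^*=d/4$. This covers exponential risk and welfare weights and the Gini weight $2u-1$. It also covers the expected shortfall weight with its jump replaced by a linear ramp of fixed width.

### 2.3. Singular Weights

Let $\psi(u)=c(1-u)^{c-1}$ or $cu^{c-1}$, where $c>a$ and $c\notin\{1,2\}$. The $i$th window from the singular endpoint contributes an error of order $m^{-2(c-a)}i^{2(c-a)-3}$ for $i\le m/2$. The other windows contribute $O(m^{-2})$ in total. Therefore

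$$\gamma=\min(2c-1-2\xi,\,2).$$

For $c<1$, the first of these weights is the unbounded proportional hazards weight of Wang (1995). For example, $c=3/4$ and $\xi=0$ give $s^*=d$.

The weight $\exp(c\Phi^{-1}(u)-c^2/2)$, $c\ne0$, of Wang (2000) satisfies $\psi=\bar u^{o(1)}$ and $|\psi''|=\bar u^{-2+o(1)}$ at the endpoints. The same calculation gives $s^*=d/(2-4\xi)$. Thus heavier tails can raise the smoothness needed in the covariates.

## 3. Motivation for Estimation Procedure

Let $\Psi(u)=\int_0^u\psi$, and abbreviate $F=F(y|X)$ and $Z=\mathbb I\{Y\le y\}$. Since $q(u|X)=\int(\mathbb I\{y\ge0\}-\mathbb I\{u\le F\})dy$, Fubini's theorem and (1) give

$$X'\beta=\int\big(\Psi(1)\mathbb I\{y\ge0\}-\Psi(F)\big)dy.$$

Chetverikov et al. (2022) regress on $X$ a plug-in estimate of

$$R=X'\beta+e,\qquad e=\int(F-Z)\psi(F)dy.\tag{3}$$

We set $\psi(0)=\psi(1)=0$, which does not affect $e$. The plug-in estimate has a bias that is quadratic in the first-step error. It also evaluates $\psi$ at an estimated point, which is unstable if $\psi$ is unbounded.

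We use a first-step estimate only to find a window containing $F$. On that window we replace $\Psi$ by a quadratic $P$ with leading coefficient $c$. Given two further estimates $\widehat F_l=F+\varepsilon_l$, $l=1,2$, we estimate $P(F)$ by

$$\begin{aligned}\widehat\Psi&=P(0)+P'(0)Z+c\{Z(\widehat F_1+\widehat F_2)-\widehat F_1\widehat F_2\}\\&=P(F)-c\,\varepsilon_1\varepsilon_2+\{P'(F)+c(\varepsilon_1+\varepsilon_2)\}(Z-F).\end{aligned}\tag{4}$$

If the two estimates are independent, the mean of $\varepsilon_1\varepsilon_2$ is the product of their biases. Undersmoothing makes this product small.

Replacing $\Psi$ by $P$ costs about $m^{-1-\gamma}$. The window can be found as long as $1/m$ exceeds $T^{-s/(2s+d)}$. The cost can therefore be made smaller than $T^{-1/2}$ when $s>d/(2\gamma)$.

## 4. Estimation and Inference

We observe $D_t=(X_t,Y_t)$, $t=1,\dots,T$, with $X_t\in\mathcal X=\{1\}\times[0,1]^d$. Fix $g\in(d/(2s),\gamma)$ and a small $\eta>0$. Set

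$$\lambda=T^\eta,\qquad\ell=\lceil\lambda^{1/3}\rceil,\qquad N=\lfloor T/(8\ell)\rfloor,\qquad m\asymp\lambda T^{1/(2+2g)},$$

where $m$ is a power of two. Choose bandwidths that are reciprocals of integers and satisfy

$$h_0^s\asymp\lambda^{-2}m^{-1},\qquad h_1^s=h_2^s\asymp\lambda^{-2}\min(m^{-1},T^{-1/4}).$$

Let $P_i$ be the quadratic that interpolates $\Psi$ at the endpoints and midpoint of $J_i$, and let $c_i$ be its leading coefficient.

Given $N$ observations and a bandwidth $h$, partition $\mathcal X$ into cubes of side $h$. Let $n$ be the number of observations in the cube containing $x$. Call $x$ *usable* if $n\ge Nh^d/\lambda$ and there are weights $w_j$ on those observations such that

$$|w_j|\le\lambda/n,\qquad\sum_jw_j\pi(X_j)=\pi(x)\quad\text{for all polynomials $\pi$ of degree at most }2s.\tag{5}$$

For usable $x$, take the solution of (5) with least Euclidean norm, and put $\widehat F(y|x)=\sum_jw_j\mathbb I\{Y_j\le y\}$.

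The estimator is computed as follows.

1. Split the dates at $T_1=\lfloor T/2\rfloor$. The auxiliary dates are $T_1+j\ell$ for the first half and $T_1+1-j\ell$ for the second half, where $1\le j\le3N$.
2. For each half, divide its auxiliary observations into samples $\mathcal S_0,\mathcal S_1,\mathcal S_2$ of size $N$. Compute $\widehat F_l$ from $\mathcal S_l$ with bandwidth $h_l$. Let $W(x)$ indicate that $x$ is usable for all three samples, and put $W_t=W(X_t)$ for dates in that half.
3. If $W(x)=1$, let $\hat\imath(y|x)$ be the least index of a cell containing $\widehat F_0(y|x)$ truncated to $[0,1]$. Define $\widehat\Psi_t(y)$ by the first line of (4), evaluated at $D_t$ with $P=P_{\hat\imath(y|X_t)}$. Set
$$\widehat R_t=\int\big(\Psi(1)\mathbb I\{y\ge0\}-\widehat\Psi_t(y)\big)dy.$$
4. Run least squares on the usable observations from both halves:
$$\widehat\beta=\Big(\sum_{t=1}^TW_tX_tX_t'\Big)^{-1}\sum_{t=1}^TW_tX_t\widehat R_t.$$

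The integrand in step 3 is a step function with bounded support, because $P_0(0)=0$ and $P_{m-1}(1)=\Psi(1)$. Hence $\widehat R_t$ is a finite sum. Standard errors come from the Newey–West formula with residuals $\widehat e_t=W_t(\widehat R_t-X_t'\widehat\beta)$.

## 5. Asymptotic Theory

Fix $s>0$, $L\ge1$, and a nonnegative sequence $\mathsf b_j$ such that $j^A\mathsf b_j\to0$ for every $A$.

**Assumption 5.1.** The process $\{D_t\}$ is strictly stationary, and its $\beta$-mixing coefficients are bounded by $\mathsf b_j$.

Independent and geometrically mixing data qualify. For a given $s>s^*$, the proofs use only one sufficiently large $A$.

**Assumption 5.2.** $X\in\mathcal X$, and the eigenvalues of $\mathrm E[XX']$ are at least $1/L$.

The covariates may be discrete, continuous or singular.

**Assumption 5.3.** $\int_0^1|\psi(u)|\bar u^{-a'}du<\infty$ for some $a'\in(a,1)$.

This is the only restriction on the weight. Together with the next assumption, it gives $e$ slightly more than two moments.

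**Assumption 5.4.** For all $x\in\mathcal X$ and $0<u<v<1$,
$$|q(1/2|x)|\le L,\qquad q(v|x)-q(u|x)\le L\int_u^v\bar z^{-1-\xi}dz.$$

This bounds the tails and excludes gaps in the support of $Y$. It permits atoms and places no continuity condition on the density of $Y$.

**Assumption 5.5.** For every $y$, each of $G=\sqrt{F(y|\cdot)}$ and $G=\sqrt{1-F(y|\cdot)}$ has Hölder norm of order $s$ at most $L$. Each also satisfies $G(x')\le L\{G(x)+\|x-x'\|^s\}$ for all $x,x'\in\mathcal X$.

The Hölder norm is the largest of the suprema of the derivatives up to order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of the top derivatives. Square roots put tail probabilities on the scale of their sampling error. The second condition follows from the first if $s\le1$, and resembles the flatness condition of Ray and Schmidt-Hieber (2017).

As an example, Assumptions 5.4 and 5.5 hold for some $L$ in a location-scale model with Student $t_\nu$ errors, where $\nu>2$ and $\xi=1/\nu$. It suffices that location and scale be $s$-Hölder and that the scale be bounded away from zero.

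Let $\mathcal P$ be the class of processes satisfying (1) and Assumptions 5.1, 5.2, 5.4 and 5.5.

**Theorem 5.1.** *Let $\psi$ satisfy Assumption 5.3, and let $s>d/(2\gamma)$. If $\eta$ is small enough, depending only on $(s,d,g)$, then uniformly over $\mathcal P$,*

$$\sqrt T(\widehat\beta-\beta)=(\mathrm E[XX'])^{-1}\frac1{\sqrt T}\sum_{t=1}^TX_te_t+o_P(1),$$

*where $e_t$ is given by (3). For each process in $\mathcal P$, $\sqrt T(\widehat\beta-\beta)\to_dN(0,\Sigma)$, with*

$$\Sigma=(\mathrm E[XX'])^{-1}\Omega(\mathrm E[XX'])^{-1},\qquad\Omega=\sum_{j\in\mathbb Z}\mathrm E[X_0X_j'e_0e_j].$$

**Remark 5.1 (Other Pilot Estimators).** The proof uses $\widehat F_0$ only through the conclusion of Lemma A.4, which says that the selected window contains $F$. Any learner trained on $\mathcal S_0$ that has this property can replace it. ∎

The next theorem shows that the threshold cannot be lowered. Constant weights must be excluded, since they reduce (1) to a mean regression.

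**Theorem 5.2.** *Let $\psi$ satisfy Assumption 5.3 and not be almost everywhere constant. Let $s<d/(2\gamma)$, and let $L$ exceed a constant that depends only on $d$. There is $\kappa>0$ such that, for every coordinate $\beta^{(j)}$ of $\beta$,*

$$\limsup_{T\to\infty}\ \inf_{\widetilde\beta}\ \sup_{\mathrm P}\ \mathrm P\big(|\widetilde\beta-\beta^{(j)}|>T^{-1/2+\kappa}\big)\ge\frac12.$$

*The infimum is over all estimators, and the supremum is over the i.i.d. processes in $\mathcal P$.*

**Remark 5.2 (Scope of the Converse).** A general $\psi$ may be rough only at a sparse sequence of scales, which is why the theorem uses a limit superior. The proof uses covariates on increasingly fine grids. It remains valid if $Y$ is required to have a conditional density. We make no claim about smaller classes in which that density, or the density of $X$, is assumed smooth. ∎

Finally, let $\widehat\Omega$ and $\bar\Omega$ be the Newey–West matrices computed from $X_t\widehat e_t$ and $X_te_t$, respectively, with $k_T$ lags and lag weights in $[0,1]$.

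**Theorem 5.3.** *Under the conditions of Theorem 5.1, $\widehat\Omega-\bar\Omega\to_P0$ if $k_T=o(\lambda^{1/3})$. Hence the sandwich estimator of $\Sigma$ is consistent whenever $\bar\Omega\to_P\Omega$.*

## 6. Conclusion

The smoothness needed for $\sqrt T$ inference in model (1) is governed by one approximation index of the weight. Smooth weights need half the smoothness that the $T^{-1/4}$ rule asks for, step weights need all of it, and unbounded weights may need more. The boundary case and the exact rates below the threshold are not determined here.

## Appendix A. Proof of Theorem 5.1

Constants in $\lesssim$ and $\asymp$ do not depend on $T$, $m$, or the process in $\mathcal P$. We first record facts about the grid, the tails and the tuning parameters.

*The grid.* Let $v_i=\max_{J_i}\bar u$, so that $v_i\asymp\min(i+1,m-i)^2/m^2$. For fixed $c\in[0,1)$,

$$|I_i|\asymp|J_i|\asymp\frac{\sqrt{v_i}}m,\qquad\int_{I_i}\bar u^{-c}du\asymp\int_{J_i}\bar u^{-c}du\asymp|J_i|v_i^{-c}.\tag{6}$$

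The four *end windows*, which contain $0$ or $1$, have $v_i\asymp m^{-2}$. On the other windows, $\bar u\asymp v_i$. Doubling $m$ splits each cell into two children. The window of a child lies in the window of its parent and has comparable length.

*The tails.* Write $\bar F=\min(F,1-F)$. The set $\{y:u\le F(y|x)<v\}$ has length $q(v|x)-q(u|x)$. Assumption 5.4 therefore gives, for measurable $\phi\ge0$,

$$\int\phi(F(y|x))\,\mathbb I\{0<F(y|x)<1\}dy\le L\int_0^1\phi(u)\bar u^{-1-\xi}du.\tag{7}$$

It also gives $|q(u|x)|\lesssim\bar u^{-\xi}\log(1/\bar u)$, which justifies the use of Fubini's theorem in Section 3.

Let $M(y)=\sup_x|F(y|x)-\mathbb I\{y\ge0\}|$. By the quantile bound, $\{M>z\}$ has length $O(z^{-\xi}\log(2/z))$. Thus

$$\int\min(M(y),z)dy\lesssim z^{1-\xi}\log(2/z),\qquad0<z<1.\tag{8}$$

Put $V(y|x)=\min\{\bar F(y|x)+m^{-2},M(y)\}$, and note that $\bar F\le V$.

*The tuning parameters.* Define

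$$B=m^{\max(1-g,0)}\log^2T,\qquad\sigma^2=\lambda^2h_1^{2s}+\frac{\lambda^3}{Nh_1^d}.$$

For small $\eta$ and large $T$,

$$Nh_0^d\ge\lambda^5m^2,\qquad m^{-2g}+\sigma^2B^2\le\lambda^{-4},\qquad m^{-1-g}+\lambda^2h_1^{2s}B=o(T^{-1/2}).\tag{9}$$

To see this, note that $Nh_0^d/m^2=T^{1-(2+d/s)/(2+2g)-O(\eta)}$ and $d/s<2g$. If $g\le1$, then $h_1\asymp h_0$ and $\sigma^2\lesssim(\lambda m)^{-2}$. If $g>1$, then $h_1^{2s}\asymp\lambda^{-4}T^{-1/2}$ and $Nh_1^d=T^{1-d/(4s)-O(\eta)}$, where $d<4s$. In both cases (9) follows.

**Lemma A.1.** *Let $E_i=\int_{J_i}|\psi-P_i'|\bar u^{-a}du$. Then*

$$\sum_iE_i\lesssim m^{-g},\qquad\sum_i\int_{J_i}|\Psi-P_i|\bar u^{-1-\xi}du\lesssim m^{-1-g},\qquad\sum_i|c_i||J_i|v_i^{-\xi}\lesssim m^{\max(1-g,0)}\log m.$$

*Proof.* If $Q$ is affine, then $P_i'-Q$ is affine and has the same integral as $\psi-Q$ over each half of $J_i$. Hence

$$\sup_{J_i}|P_i'-Q|\lesssim|J_i|^{-1}v_i^a\int_{J_i}|\psi-Q|\bar u^{-a}du.\tag{10}$$

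By (6), $\sum_iE_i\lesssim\mathcal E_m\lesssim m^{-g}$.

For the second claim, we have $|\Psi-P_i|\le v_i^aE_i$ on any window. On an end window we have $|\Psi(u)-P_i(u)|\le\bar u^aE_i$, by integrating from the endpoint $0$ or $1$. In either case the $i$th integral is $O(E_i/m)$.

For the third claim, let $c^{(m)}$ be the step function equal to $c_i$ on $I_i$. Let the subscript $+$ refer to the parent of $I_i$. Taking $Q=P_+'$ in (10) gives $|c_i-c_+|\lesssim|J_i|^{-2}v_i^aE_+$. By (6) and the first claim,

$$\int_0^1|c^{(m)}-c^{(m/2)}|\bar u^{-\xi}du\lesssim m^{1-g}.$$

Sum this bound over the powers of two up to $m$ and use (6) again. ∎

In the next three lemmas, the samples are i.i.d. and independent of each other and of $X$. The first lemma uses a bound on total sensitivity of the kind in Langberg and Schulman (2010).

**Lemma A.2.** *$\mathrm P(W(X)=0)\lesssim1/\lambda$.*

*Proof.* Fix one sample and its bandwidth $h$. By (9), $Nh^d\ge\lambda$. Add $X$ to the sample. By exchangeability, it suffices to show that among any $N+1$ points, only $O(N/\lambda)$ are unusable relative to the others. The count condition fails for at most $N/\lambda+h^{-d}$ points.

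Consider a cube with $n+1$ points in which the count condition holds. The vectors $(\pi(X_j))_j$, with $\pi$ as in (5), form a space whose dimension is at most a constant $D$. By Auerbach's lemma, this space has a basis $(f_r)$ of unit vectors in the $\ell^1$ norm whose coordinate functionals have norm one. Put $\rho_j=\sum_r|f_r(j)|$. Then

$$\sum_j\rho_j\le D,\qquad|\pi(X_j)|\le\rho_j\sum_l|\pi(X_l)|.$$

If $\rho_j\le\lambda/(n+\lambda)$, it follows that $|\pi(X_j)|\le(\lambda/n)\sum_{l\ne j}|\pi(X_l)|$. The Hahn–Banach theorem then supplies the weights in (5). So at most $D(n+\lambda)/\lambda$ points of the cube fail. Summing over cubes completes the proof. ∎

**Lemma A.3.** *Let $x$ be usable for $\mathcal S_l$, and condition on the covariates of that sample. The bias of $\widehat F_l(y|x)$ is $O(\lambda h_l^s\sqrt V)$ and its variance is $O(\lambda^2V/n)$, where $V=V(y|x)$. Also, $\bar F(y|X_j)\lesssim V$ for all $X_j$ in the cube of $x$.*

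*Proof.* Put $\delta=h_l^s\le1/m$. Choose $G$ in Assumption 5.5 so that $G(x)^2=\bar F(y|x)$, and let $\pi$ be its Taylor polynomial at $x$. On the cube, $|G-\pi|\lesssim\delta$ and $G\lesssim\sqrt{\bar F}+\delta$. Hence $|G^2-\pi^2|\lesssim\delta(\sqrt{\bar F}+\delta)$.

The weights reproduce $1$ and $\pi^2$, and $\sum|w_j|\le\lambda$. The squared bias is therefore at most a constant times

$$\lambda^2\min\{\delta^2(\bar F+\delta^2),M^2\}\lesssim\lambda^2\delta^2V.$$

For the last step, consider $M\ge\delta^2$ and $M<\delta^2$ separately.

Finally, $\bar F(y|X_j)\le\min\{G(X_j)^2,M\}\lesssim V$ and $\sum w_j^2\le\lambda^2/n$. This gives the variance bound. ∎

**Lemma A.4.** *With probability at least $1-T^{-2}$, either $W(X)=0$ or $F(y|X)\in J_{\hat\imath(y|X)}$ for all $y$.*

*Proof.* Condition on the covariates and on a usable $X=x$. By (5) and (9), $\max|w_j|\le\lambda^{-3}m^{-2}$.

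The measure $\sum_j|w_j|\mathrm P(Y_j\in\cdot|X_j)$ has mass at most $\lambda$. Choose $O(\lambda T^2)$ open or closed half-lines, including $\emptyset$ and $\mathbb R$, so that every $(-\infty,y]$ lies between two of them whose masses differ by at most $T^{-2}$. By Lemma A.3, the weighted sums over these two half-lines have variance $O((\lambda m)^{-2}(\bar F(y|x)+m^{-2}))$.

Apply Bernstein's inequality to each half-line, separately for the positive and the negative weights. A union bound, monotonicity in $y$, and the bias bound show that with probability at least $1-T^{-2}$,

$$|\widehat F_0(y|x)-F(y|x)|\lesssim\frac{\log T}{\lambda m}\Big(\sqrt{\bar F(y|x)}+\frac1m\Big)\quad\text{for all }y.$$

If $F(y|x)\in I_k$, the right side is $o(|I_k|)$ uniformly, by (6). Adjacent cells have comparable lengths, so $|\hat\imath-k|\le1$. ∎

*Proof of Theorem 5.1.*

**Step 1: the leading term.** Define $p>2$ by $1/p=1+\xi-a'$. Minkowski's inequality and (7) give

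$$\mathrm E[|e|^p|X]^{1/p}\le\int|\psi(F)|(2\bar F)^{1/p}dy\lesssim\int_0^1|\psi|\bar u^{-a'}du<\infty,$$

and $\mathrm E[e|X]=0$.

A centered stationary sequence with $p>2$ moments and $\sum_j\mathsf b_j^{1-2/p}<\infty$ has summable autocovariances and obeys the central limit theorem (Ibragimov, 1962). The covariance bound depends only on the moment and the mixing coefficients. Thus $T^{-1/2}\sum X_te_t$ is uniformly $O_P(1)$ and converges to $N(0,\Omega)$.

**Step 2: the remainder under independence.** Suppose for now that the auxiliary observations and $D=(X,Y)$ are i.i.d. Let $W^*(x)$ indicate that $W(x)=1$ and $F(y|x)\in J_{\hat\imath(y|x)}$ for all $y$. Define

$$f(D)=X\{W^*(X)(\widehat R-X'\beta)-e\}.$$

We show that

$$\mathrm E\|f(D)\|^2\lesssim1/\lambda,\qquad\mu_f:=\mathrm E[f(D)|\mathcal S_0,\mathcal S_1,\mathcal S_2]=o_P(T^{-1/2}).\tag{11}$$

By (3) and (4), $f=X\{W^*(r_1+r_2+r_3)-(1-W^*)e\}$, where

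$$r_1=\int\{\Psi(F)-P_{\hat\imath}(F)\}dy,\qquad r_2=\int c_{\hat\imath}\,\varepsilon_1\varepsilon_2\,dy,$$

$$r_3=\int\{\psi(F)-P_{\hat\imath}'(F)-c_{\hat\imath}(\varepsilon_1+\varepsilon_2)\}(Z-F)dy.$$

Let $\mathcal G$ be generated by $\mathcal S_0$ and the covariates in $\mathcal S_1$ and $\mathcal S_2$. It determines the functions $W^*$ and $\hat\imath$. Condition on $\mathcal G$ and on $X=x$ with $W^*(x)=1$.

We claim that

$$\int|c_{\hat\imath}|V\,dy\lesssim B.\tag{12}$$

If $J_i$ is not an end window, then $V\lesssim\bar F$ when $F\in J_i$. Hence (7) gives $\int_{\{F\in J_i\}}V\,dy\lesssim|J_i|v_i^{-\xi}$. For an end window, (8) bounds this integral by $O(m^{-2+2\xi}\log m)=O(|J_i|v_i^{-\xi}\log m)$. Lemma A.1 now gives (12).

The integrand of $r_1$ vanishes when $F\in\{0,1\}$. So (7) and Lemma A.1 give $|r_1|\lesssim m^{-1-g}$.

By Lemma A.3, the conditional $L^2$ norms satisfy $\|\varepsilon_l\|_2\lesssim\sigma\sqrt V$. The variables $\varepsilon_1,\varepsilon_2,Z$ are conditionally independent, and $\|Z-F\|_2\le\sqrt{\bar F}$. Minkowski's inequality, (7), (12) and Lemma A.1 yield

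$$\|r_2\|_2\lesssim\sigma^2B,\qquad\|r_3\|_2\lesssim m^{-g}+\sigma B.$$

Moreover, $\mathrm E[(1-W^*)e^2]\lesssim1/\lambda$ by Step 1 and Lemmas A.2 and A.4. With (9), this proves the first part of (11).

For the second part, $r_3$ and $e$ have mean zero given $X$ and the samples. The contribution of $r_1$ is $o(T^{-1/2})$ by (9). It remains to treat $r_2$.

Write $\varepsilon_l=b_l+\zeta_l$, where $b_l$ is the bias given $\mathcal G$. By Lemma A.3 and (12),

$$\int|c_{\hat\imath}b_1b_2|dy\lesssim\lambda^2h_1^{2s}B=o(T^{-1/2}).$$

The rest of $r_2$ is $\tilde r(x)=\int c_{\hat\imath}(\zeta_1\varepsilon_2+b_1\zeta_2)dy$. Given $\mathcal G$, it has mean zero and second moment $O(\sigma^2B^2\lambda^2(n_1^{-1}+n_2^{-1}))$. Here $n_l\ge1$ counts the points of $\mathcal S_l$ in the cube of side $h_1$ containing $x$. The restrictions of $\tilde r$ to different cubes are conditionally independent.

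If a cube $C$ has probability $p_C>0$, then $\mathrm E[n_l^{-1}\mathbb I\{n_l\ge1\}]\le2/(Np_C)$. Therefore

$$\mathrm E\Big\|\int xW^*(x)\tilde r(x)\,d\mathrm P_X(x)\Big\|^2\lesssim\sigma^2B^2\lambda^2\sum_C\frac{p_C^2}{Np_C}\le\frac1{\lambda^2N}=o(1/T).$$

This proves (11).

**Step 3: dependence.** The joint law of $k$ observations whose dates are at least $\ell$ apart is within $(k-1)\mathsf b_\ell$ of the product law in total variation (Yu, 1994). Here $T\mathsf b_\ell=o(1/T)$.

Fix one half of the sample. Lemma A.4 and a union bound show that $W^*(X_t)=W_t$ for all its dates, with probability tending to one. Also, $\mu_f=o_P(T^{-1/2})$ under the true law.

Divide the dates in this half into $\ell$ residue classes modulo $\ell$. Apply the total variation bound to each class together with the auxiliary dates. Conditional on the samples, the terms in a class are independent under the product law. Chebyshev's inequality and (11) give, for fixed $z>0$,

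$$\mathrm P\Big(\Big\|\sum_t\{f(D_t)-\mu_f\}\Big\|>z\sqrt T\Big)\lesssim\ell\,\frac{(T/\ell)\lambda^{-1}}{z^2T/\ell^2}+\ell T\mathsf b_\ell=\frac{\ell^2}{z^2\lambda}+o(1)\to0.$$

Adding the two halves, we obtain

$$\frac1{\sqrt T}\sum_tW_tX_t(\widehat R_t-X_t'\beta)=\frac1{\sqrt T}\sum_tX_te_t+o_P(1).$$

Finally, $\mathrm P(W_t=0)\to0$ uniformly in $t$, and $X_t$ is bounded and mixing. Hence $T^{-1}\sum W_tX_tX_t'-\mathrm E[XX']\to_P0$. All bounds are uniform over $\mathcal P$, so Assumption 5.2 and Step 1 complete the proof. ∎

## Appendix B. Proof of Theorem 5.2

Let $\Delta_t^k$ denote the $k$th forward difference with step $t$. The first lemma shows that a small index forces large differences of $\Psi$ of every order. The second reduces the theorem to matching moments.

We use Whitney's inequality in averaged form (DeVore and Lorentz, 1993, Chapter 6, Sections 4 and 5). For fixed $k$ and $\vartheta'\in(0,1/k]$, every interval $I$ and every $f\in L^1(I)$,

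$$\inf_{\deg\Pi<k}\int_I|f-\Pi|\lesssim\frac1{|I|}\int_0^{\vartheta'|I|}\int_{\{u:\,u,u+kt\in I\}}|\Delta_t^kf(u)|\,du\,dt.\tag{13}$$

**Lemma B.1.** *Let $k\ge3$, $0<\vartheta\le1/(2k)$ and $0<g<2$. Suppose that*

$$v^{-1-\xi}\int_{\{v\le\bar u\le2v\}}|\Delta_t^k\Psi(u)|du\lesssim(t/\sqrt v)^{1+g}\quad\text{for all }0<v\le\tfrac14,\ 0<t\le\vartheta v.\tag{14}$$

*Then $\gamma\ge g$.*

*Proof.* Let $I$ be a cell of the grid $m=2^j$, $j\ge4$, with window $J$ and $v_I=\max_J\bar u$. Obtain $I^*$ from $J$ by removing any part that lies in the first or last cell of the grid $2^{j+1}$. Then $|I^*|\asymp|I|$, and $\bar u\asymp v_I$ on $I^*$.

Let $\Pi_I$ be a best $L^1(I^*)$ approximation to $\Psi$ of degree less than $k$, and let $D(I)$ be its error. Define $\omega_j(u)=|I|^{-2}D(I)$ for $u\in I$.

Sort the cells into $O(j)$ groups according to the dyadic size $v$ of $v_I$. Within a group, the intervals $I^*$ have bounded overlap and length of order $2^{-j}\sqrt v\lesssim v$. They are covered by a bounded number of the sets in (14). So (13), with $\vartheta'$ small, bounds the sum of $v_I^{-1-\xi}D(I)$ over the group by $O(2^{-j(1+g)})$. By (6),

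$$\int_0^1\omega_j\,\bar u^{-a}du\asymp2^j\sum_Iv_I^{-1-\xi}D(I)\lesssim j2^{-jg}.\tag{15}$$

If $I'$ is a neighbor or a child of $I$, then $|I^*\cap I'^*|\gtrsim|I|$. Equivalence of norms on polynomials gives

$$\sup_J|(\Pi_I-\Pi_{I'})^{(r)}|\lesssim|I|^{-1-r}\{D(I)+D(I')\},\qquad r=1,3.\tag{16}$$

Let $I^j(u)$ be the cell of the grid $2^j$ containing $u$, and let $J^j(u)$ be its window. For almost every $u$ we have $\Psi'(u)=\psi(u)$, and then $\Pi_{I^j(u)}'(u)\to\psi(u)$. Summing (16) toward finer and toward coarser grids gives

$$|\psi(u)-\Pi_{I^j(u)}'(u)|\lesssim\sum_{l\ge j}\omega_l(u),\qquad\sup_{J^j(u)}|\Pi_{I^j(u)}'''|\lesssim1+\sum_{l=4}^j|I^l(u)|^{-2}\omega_l(u).$$

Also $|I^j(u)|\lesssim2^{l-j}|I^l(u)|$ for $l\le j$, by (6). Put

$$\Lambda_j=4^{-j}+\sum_{l=4}^j4^{l-j}\omega_l+\sum_{l>j}\omega_l.$$

Let $Q_I$ be the tangent line to $\Pi_I'$ at a point of $I$. The preceding bounds, with (16) for neighbors, show that

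$$|\psi(u)-Q_I(u)|\lesssim\Lambda_j(u)+\Lambda_j(u')\quad\text{for almost all }u\in J,\ u'\in I.$$

Average over $u'$ and integrate over $u$, in both cases with the weight $\bar u^{-a}$. By (6), (15) and $0<g<2$,

$$\mathcal E_{2^j}\lesssim\int_0^1\Lambda_j\,\bar u^{-a}du\lesssim j2^{-jg}.$$

Thus $\gamma\ge g$. ∎

We next construct a family of processes that satisfy (1).

*Outcome distributions.* For an interval $A$, let $3A$ be its concentric triple. Put $\varphi_A=|A|^{-1}(\mathbb I_{A-|A|}-\mathbb I_{A+|A|})$.

Since $\psi$ is not almost everywhere zero, we can fix two intervals on each of which it is not almost everywhere zero, and whose closed triples are disjoint subsets of $(0,1)$. On each such interval $S$, fix a smooth $w_S$ with compact support in the interior of $S$, such that $0\le w_S\le1$ and $\int\psi w_S\ne0$. Fix $c_0\in(0,1/8)$ so that every interval of length $3c_0$ misses one of the two triples.

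Let $v\le1/4$, and let $A\subset\{v\le\bar u\le2v\}$ be an interval of length $c_0v$. Choose $S$ with $3A\cap3S=\emptyset$. Given a function $w_A$ with $0\le w_A\le v^{-1-\xi}\mathbb I_A$, set

$$q_0(u)=\int_{1/2}^u(w_A+w_S).$$

Let $Y=q_0(U)$, where $U$ has density $1+f$ on $[0,1]$ and

$$f=\theta\varphi_A+\tau\varphi_S,\qquad|\theta|\le|A|/2,\quad|\tau|\le|S|/2.$$

Let $G$ be the distribution function of $U$. The quantile function of $Y$ is $q_0\circ G^{-1}$. Since $|f|\le1/2$ and $w_A+w_S\le3\bar u^{-1-\xi}$, Assumption 5.4 holds with an absolute constant.

We have $G(u)=u+\theta$ on $A$ and $G(u)=u+\tau$ on $S$. By Fubini's theorem, the weighted-average quantile of $Y$ is

$$q_0(1)\Psi(1)-\int(w_A+w_S)\Psi(G)=\beta_0-H_A(\theta)-H_S(\tau).$$

Here $\beta_0$ does not depend on $(\theta,\tau)$,

$$H_A(\theta)=\int\{\Psi(u+\theta)-\Psi(u)\}w_A(u)du,$$

and $H_S$ is defined likewise. Assumption 5.3 gives $|H_A(\theta)|\lesssim|\theta|/\sqrt v$.

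The function $H_S$ is smooth, and $H_S'(0)=\int\psi w_S\ne0$. Let $\Gamma$ be the smooth inverse of $-H_S$ near zero. The choice $\tau=\Gamma(H_A(\theta)+z)$ then makes the weighted-average quantile exactly $\beta_0+z$.

*Covariates.* Consider a sequence $r\to0$, along which $v$, $A$ and $w_A$ may vary. Fix a small $\eta>0$, unrelated to Section 4. Take $1/h$ to be an integer with $h^s\asymp r^{1-\eta}$. Let $X$ be uniform on the centers $x_C$ of the $h^{-d}$ cubes $C$ of side $h$. Assumption 5.2 holds for large $L$.

Assign to $x_C$ parameters with $|\theta_C|\le|A|/2$ and $|\theta_C|/\sqrt v+|\tau_C|\lesssim r$. At other points of $C$, multiply both parameters by $\chi((x-x_C)/h)$. Here $\chi$ is a fixed smooth function supported inside $(-1/2,1/2)^d$, with $0\le\chi\le1$ and $\chi(0)=1$. The model need not hold at those points, since they carry no mass. Shen et al. (2020) use a similar device in variance estimation.

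To verify Assumption 5.5, fix $y$ and let $u$ be the length of $\{q_0\le y\}$. If $u\in\{0,1\}$, then $F(y|\cdot)$ is constant. Otherwise, since $|G(u)-u|\lesssim r\sqrt{\bar u}$, on the cube $C$ we have

$$\sqrt{F(y|x)}=\sqrt u\,\sqrt{1+\zeta_C\,\chi((x-x_C)/h)},\qquad|\zeta_C|\le\tfrac12,\quad\sqrt u\,|\zeta_C|\lesssim r.$$

This function has Hölder norm at most $1+O(rh^{-s})=1+o(1)$. Its values differ by a factor of at most $\sqrt3$. The same argument applies to $\sqrt{1-F}$.

*Priors.* Let $0<\epsilon\lesssim r$. Let $\nu$ be a signed measure of total mass zero and total variation one, supported where $|\theta|\le|A|/2$ and $|\theta|\lesssim r\sqrt v$. Put $\pi_0=\frac12\delta_0+\nu^-$, and let $z_C\in[0,1]$ be the $j$th coordinate of $x_C$. Draw the parameters independently across cubes in one of two ways:

$$\begin{aligned}&\text{Prior 0:}&&\theta_C\sim\pi_0,&&\tau_C=\Gamma(H_A(\theta_C));\\&\text{Prior 1:}&&\theta_C\sim\pi_0+z_C\nu,&&\tau_C=\Gamma(H_A(\theta_C)+\epsilon z_C).\end{aligned}$$

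For small $r$, every draw defines an i.i.d. process in $\mathcal P$. Under prior 0, $\beta=(\beta_0,0,\dots,0)'$. Under prior 1, the $j$th coordinate is larger by $\epsilon$.

Let $f_C=\theta_C\varphi_A+\tau_C\varphi_S$, so that $\|f_C\|_2\lesssim r$. Define

$$\mathcal M_n=\max_C\big\|\mathrm E_1f_C^{\otimes n}-\mathrm E_0f_C^{\otimes n}\big\|_{L^2([0,1]^n)},\qquad\mu=2Th^d.$$

**Lemma B.2.** *Suppose that $T\to\infty$ along the sequence and*

$$h^{-d}\sum_{n\ge1}\frac{\mu^n}{n!}\mathcal M_n^2\to0.\tag{17}$$

*Then every estimator of $\beta^{(j)}$ errs by at least $\epsilon/2$ with probability at least $1/2-o(1)$, for some process in the support of the priors.*

*Proof.* Suppose that we observe a Poisson$(2T)$ number of pairs $(X,U)$. With probability tending to one there are at least $T$ of them, and $Y$ is the same function of $U$ under both priors. It therefore suffices to show that the total variation distance between the two mixtures in this experiment tends to zero.

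The data in different cubes are independent. In a given cube they form a Poisson process with intensity $\mu(1+f)$. Let $\mathcal L_f$ be its likelihood ratio with respect to intensity $\mu$. Under that reference law, $\mathrm E[\mathcal L_f\mathcal L_{f'}]=\exp(\mu\langle f,f'\rangle)$.

Prior 0 gives mass at least $1/2$ to $f=0$, so $\mathrm E_0\mathcal L_f\ge1/2$. The $\chi^2$ divergence in one cube is thus at most

$$2\,\mathrm E(\mathrm E_1\mathcal L_f-\mathrm E_0\mathcal L_f)^2\le2\sum_{n\ge1}\frac{\mu^n}{n!}\mathcal M_n^2,$$

by expanding the exponential. Kullback–Leibler divergence is bounded by $\chi^2$ divergence and adds over cubes. Pinsker's inequality completes the proof. ∎

*Proof of Theorem 5.2.* Put $g_0=d/(2s)>\gamma$, so that $h^d\asymp r^{2g_0(1-\eta)}$. Note that $\mathcal M_n\le2(Cr)^n$ for a constant $C$.

**Case 1: $g_0>2$.** Since $\Psi$ is not affine, it fails to be affine on some fixed interval $A$ of the above form. Choose a smooth $w_A$ with compact support in the interior of $A$, such that $0\le w_A\le1$ and $H_A''(0)=\int\Psi w_A''\ne0$.

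The second derivative of $\tau_0=\Gamma\circ H_A$ at zero is $\Gamma''(0)H_A'(0)^2+\Gamma'(0)H_A''(0)$. It is nonzero after halving $w_A$ if necessary. Take

$$\nu=\pm\tfrac14(\delta_r+\delta_{-r}-2\delta_0),\qquad\epsilon=-\frac1{\Gamma'(0)}\int\tau_0\,d\nu,$$

with the sign that makes $\epsilon$ positive. Then $\epsilon\asymp r^2$.

The two priors give $\theta_C$ the same mean. The means of $\tau_C$ differ by

$$z_C\int\tau_0\,d\nu+\Gamma'(0)\epsilon z_C+O(r\epsilon)=O(r^3).$$

Hence $\mathcal M_1\lesssim r^3$. Let $T=\lfloor r^{-4-2\eta}\rfloor$. For small $\eta$ we have $\mu r^2\to0$, and the left side of (17) is at most a constant times

$$Tr^6+T^2h^dr^4\lesssim r^{2-2\eta}+r^{2g_0(1-\eta)-4-4\eta}\to0.$$

**Case 2: $\gamma<g_0\le2$.** Fix $\gamma<g<g_1<g_0$, and put $\rho=\min(g_0-g_1,1)$. Take

$$0<\eta<\min\{\rho/8,\,(g_1-g)/2\}.$$

Choose integers $K\ge3$ with $\rho(K+1)>4$, and $i_0\ge2/\eta$. Set $k=K^{2i_0}+1$ and $\vartheta=c_0/(2k)$.

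By Lemma B.1, (14) fails. So there is a sequence $(v,t)$ along which its left side, divided by $r^{1+g}$, tends to infinity, where $r=t/\sqrt v$. By Assumption 5.3 that left side is $O(r)$. Hence $r\to0$.

The set $\{v\le\bar u\le2v\}$ is covered by a bounded number of its subintervals of length $c_0v$. We can therefore choose such an interval $A$ and a set $A'\subset A$, on which $\Delta_t^k\Psi$ has one sign, so that $w_A=v^{-1-\xi}\mathbb I_{A'}$ satisfies

$$|\Delta_t^kH_A(0)|=\Big|\int w_A\,\Delta_t^k\Psi\Big|\ge2^kr^{1+g}.$$

Let $\alpha_i$ be the uniform distance on $[0,kt]$ from $H_A$ to the polynomials of degree at most $K^{2i}$. Then

$$r^{1+g}\le\alpha_{i_0}\le\dots\le\alpha_0\lesssim r.$$

So some $i<i_0$ has $\alpha_{i+1}\gtrsim r^{g/i_0}\alpha_i\ge r^\eta\alpha_i$. Set

$$T=\lfloor r^{-2-2g_1}\rfloor,\qquad\epsilon=r^{1+g_1-\eta},$$

and multiply $w_A$ by $\epsilon/\alpha_{i+1}\le1$. After this rescaling, two facts hold.

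- Some polynomial $P$ of degree at most $K^{2i}$ satisfies $|H_A-P|\lesssim\epsilon r^{-\eta}\le r$ on $[0,kt]$.
- The distance from $H_A$ to the polynomials of degree at most $K^{2i+2}$ is $\epsilon$. By the Hahn–Banach and Riesz theorems, a signed measure $\nu$ on $[0,kt]$ of total variation one annihilates these polynomials and has $\int H_A\,d\nu=-\epsilon$.

We use this $\nu$ in the priors. This is allowed because $kt\le|A|/2$ and $kt=kr\sqrt v$.

Let $\Gamma_K$ be the Taylor polynomial of $\Gamma$ at zero of degree $K$. We have $|P|\lesssim r$ and $r^{K+1}\le\epsilon r$. Under prior $l\in\{0,1\}$, it follows that

$$\tau_C=\Gamma_K(P(\theta_C))+\Gamma'(0)\{H_A(\theta_C)-P(\theta_C)+l\epsilon z_C\}+O(\epsilon r^{1-\eta}).\tag{18}$$

Put $\tilde f_C=\theta_C\varphi_A+\Gamma_K(P(\theta_C))\varphi_S$. For $n\le K$, the tensor $\tilde f_C^{\otimes n}$ is a polynomial in $\theta_C$ of degree at most $K^{2i+2}$. It therefore has the same mean under both priors. Since $\|f_C-\tilde f_C\|_2\lesssim\epsilon r^{-\eta}$, we obtain

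$$\mathcal M_n\lesssim\epsilon r^{n-1-\eta},\qquad2\le n\le K.$$

For $n=1$, the two means of the term in braces in (18) differ by $z_C\int H_A\,d\nu+\epsilon z_C=0$. Hence $\mathcal M_1\lesssim\epsilon r^{1-\eta}$.

Our choices give $T\epsilon^2\asymp r^{-2\eta}$, $\mu r^2\lesssim r^\rho$ and $h^{-d}\lesssim r^{-4}$. Split the sum in (17) into $n=1$, $2\le n\le K$ and $n>K$. The left side of (17) is then at most a constant times

$$r^{2-4\eta}+r^{\rho-4\eta}+r^{\rho(K+1)-4}\to0.$$

In both cases Lemma B.2 applies, with $\epsilon\asymp T^{-1/2}r^{-\eta}\gtrsim T^{-1/2+\eta/6}$. The theorem follows with $\kappa=\eta/7$. ∎

For the claim about densities in Remark 5.2, add $T^{-2}u$ to $q_0(u)$. The outcome then has a conditional density, and each weighted-average quantile changes by $O(T^{-2})$. By the intermediate value theorem, a change of $O(T^{-2})$ in each $\tau_C$ restores (1). This moves the law of $T$ pairs $(X,U)$ by $O(1/T)$ in total variation, so the conclusion is unchanged.

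## Appendix C. Proof of Theorem 5.3

Let $f$ be as in Appendix A, for the half containing $t$. With probability tending to one,

$$X_t(\widehat e_t-e_t)=f(D_t)-W_tX_tX_t'(\widehat\beta-\beta)\quad\text{for all }t.$$

Apply Markov's inequality and (11) within each residue class, as in Step 3 of the proof of Theorem 5.1. This gives $T^{-1}\sum\|f(D_t)\|^2=O_P(\ell/\lambda)$. Hence $T^{-1}\sum\|X_t(\widehat e_t-e_t)\|^2=O_P(\lambda^{-2/3})$.

Also, $T^{-1}\sum\|X_te_t\|^2=O_P(1)$. By the Cauchy–Schwarz inequality, the two sample autocovariances differ by $O_P(\lambda^{-1/3})$, uniformly over lags. Thus $\|\widehat\Omega-\bar\Omega\|=O_P((k_T+1)\lambda^{-1/3})=o_P(1)$. ∎
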